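\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Ratio Tracking versus Line Search:\\ The Complexity of Progress Ratio Tests for SGD under Relative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step lengths for stochastic gradient descent (SGD) are often safeguarded by the progress ratio: the actual decrease of the sampled loss divided by the predicted decrease. A line search tests every ratio, whereas the ratio tracking method of Sun and Xie monitors the mean of the last $N$. We study what this averaging gains. Consider a strongly convex objective with smooth convex samples, condition number $\kappa$, and gradient variance at most $M_V\le 1/4$ times the squared gradient norm. We prove that any step lengths that keep the tracked mean above a fixed threshold, even if chosen in hindsight, need order
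\[
\Big(\sqrt\kappa+\kappa\sqrt{M_V/N}+\kappa M_V\Big)\log(1/\epsilon)
\]
iterations in the worst case. For quadratic objectives whose noise bound holds for every sample, an explicit rule attains this bound within a factor $\kappa^{o(1)}$, for all $N$ and $M_V$. For general objectives, a rule that knows neither $M_V$ nor the strong convexity constant attains it within an absolute constant, once $N$ is large in terms of $M_V$ and $\kappa$ is large in terms of both. In that regime, ratio tracking improves the worst-case iteration count of the best constant step by a factor of order $1/M_V$, while no same-sample line search improves it by more than order $1/\sqrt{M_V}$.
\end{abstract}

\section{Introduction}

Training a machine learning model usually amounts to solving
\[
\min_{w\in\R^d}F(w)=\E[F_S(w)],
\]
where $F_S$ is the loss on a random mini-batch $S$. The stochastic gradient method draws independent batches $S_0,S_1,\dots$ and sets
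\begin{equation}\label{eq:sgd}
w_{k+1}=w_k-\alpha_k\nabla F_{S_k}(w_k),\qquad \alpha_k\ge0 .
\end{equation}
Sun and Xie \cite{sunxie} propose that $\alpha_k$ be governed by two dimensionless numbers: a progress ratio, which measures nonlinearity, and a variance ratio $M_V$, which measures noise. Their Stochastic Ratio Tracking (SRT) method never backtracks. It records the progress ratios of $N$ iterations and compares their mean with thresholds. Their theorem assumes that $M_V$ is estimated exactly and that the thresholds lie within $1/(2\kappa)$ of one, and its rate is no better than that of a tuned constant step.

\paragraph{Our Goals} In \cite{sunxie}, averaging is motivated as a way to save function evaluations and to assess progress more reliably. We ask whether it also changes the attainable rate. How fast can \eqref{eq:sgd} converge while the mean of the last $N$ ratios stays above a threshold, and how does the answer depend on $N$ and $M_V$? The case $N=1$ contains every Armijo line search on the current batch, whatever trial steps it uses.

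\paragraph{Stochastic Line Searches and Long Steps} Stochastic Armijo searches are analyzed in \cite{paquette,painless,jin}. Nonmonotone searches \cite{gll,galli} relax the test by using earlier function values. On strongly convex problems, these analyses recover at best the order $\kappa\log(1/\epsilon)$ of a constant step \cite{bcn}. That order does not improve as the noise vanishes, so enlarging the batch eventually stops helping \cite{mbb}.

Occasional long steps do better. Chebyshev steps reach $\sqrt\kappa$ on quadratics \cite{young} and can be ordered stably \cite{lf,agz}. Long steps also help on general convex functions \cite{grimmer,silver}. The silver rate of \cite{silver} is optimal among predetermined nonnegative schedules \cite{yeliu,jeonghong}, and adaptive steps can exceed it \cite{adaptive}. The cost of gradient noise for long steps is studied in \cite{samplecost}, which leaves more general state-dependent noise open. These rates are not obtained under a progress ratio constraint, and we know of no earlier complexity bounds for the class of all rules that obey one. Momentum attains order $\sqrt\kappa$ under our assumptions \cite{vbs}; our subject is the choice of step length in \eqref{eq:sgd}.

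\paragraph{Contributions} We work with relative noise and a fixed threshold.
\begin{itemize}
\item We prove the lower bound displayed in the abstract for all step lengths that pass the test (Theorem~\ref{thm:lower}).
\item For general smooth strongly convex problems with convex samples, we attain $O(\kappa M_V\log(1/\epsilon))$ when the memory is long and $\kappa$ is large (Theorem~\ref{thm:convex}). This matches the lower bound up to an absolute constant.
\item For quadratics with surely bounded relative noise, we match all three terms up to $\kappa^{o(1)}$ (Theorem~\ref{thm:quad}). For example, when $M_V=\kappa^{-1/2}$, the best line search needs $\kappa^{3/4+o(1)}$ iterations to reach a fixed accuracy, while tracking $\lceil\sqrt\kappa\rceil$ ratios needs $\kappa^{1/2+o(1)}$.
\end{itemize}

\section{The Paced Ratio Tracking Algorithm}

\subsection{Step Length Selection}

\paragraph{The Variance Ratio} We use the relative noise condition that motivates SRT. Throughout, $\kappa=L/\mu\ge16$ and $0<M_V\le1/4$.

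\medskip\noindent\textbf{Assumption A.} \emph{Every $F_S$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, $\E[\nabla F_S]=\nabla F$, and}
\[
\E\|\nabla F_S(w)-\nabla F(w)\|^2\le M_V\|\nabla F(w)\|^2\qquad\text{for all }w .
\]

\noindent\textbf{Assumption B.} \emph{Assumption A holds, $F$ is quadratic, and $\|\nabla F_S(w)-\nabla F(w)\|^2\le M_V\|\nabla F(w)\|^2$ for every $S$ and $w$.}

\paragraph{The Progress Ratio} The progress ratio of iteration $k$ and its \emph{deficit} are
\begin{equation}\label{eq:rho}
\hat\rho_k=\frac{F_{S_k}(w_k)-F_{S_k}(w_{k+1})}{\alpha_k\|\nabla F_{S_k}(w_k)\|^2},\qquad \delta_k=1-\hat\rho_k .
\end{equation}
If the denominator vanishes we set $\hat\rho_k=1$, the limit as $\alpha_k\to0$. A \emph{null step}, with $\alpha_k=0$, still counts as an iteration. Convexity and smoothness give $0\le\delta_k\le L\alpha_k/2$.

A run of \eqref{eq:sgd} is \emph{$(N,c_1)$-admissible} if, at every iteration $k$, the mean of the last $\min(N,k+1)$ progress ratios is at least $c_1$. For $N=1$ this is the Armijo condition. We write $\gamma=1-c_1$, and we let $k_\epsilon$ be the first $k$ with
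\[
F(w_k)-F^*\le\epsilon\,\big(F(w_0)-F^*\big).
\]

The two ratios are linked as follows. Noise in a direction of high curvature gives a step of length $\alpha$ a deficit of order $LM_V\alpha$. A line search therefore caps \emph{each} step at order $1/(LM_V)$. Long steps must be separated by many short ones to keep the iteration stable, which limits the mean step to order $1/(L\sqrt{M_V})$. With a long memory, only the \emph{mean} step is capped at order $1/(LM_V)$. To reach that cap, we need a stable schedule in which nonlinearity contributes no more to the deficits than noise does.

\subsection{Specification of the Algorithm}

A \emph{block} is a finite list of step lengths, and its \emph{length} is their sum. Juxtaposition denotes concatenation and a power denotes repetition. Fix a sufficiently small absolute constant $\eta_0$ with $1/\eta_0$ an integer, and put $\eta_j=2^{-j}\eta_0$. Let $U_j$ consist of $1/\eta_j$ steps of length $\eta_j^2$. Set $Z_0=U_0$, and let $H_j$ denote the length of $Z_j$. For $j\ge1$, put $m_j=\eta_j^{-13}$, $t_j=m_jH_{j-1}$, $b_j=t_j/50$, and
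\begin{equation}\label{eq:blocks}
P_j=U_j^{\lceil\eta_j^2t_j\rceil},\qquad R_j=P_j\,Z_{j-1}^{m_j}\,P_j,\qquad Z_j=R_j\,b_j .
\end{equation}
We call $b_j$ the long step of level $j$, and $P_j$ a padding. Each level raises the mean step by a roughly constant factor. The paddings keep the levels from interfering with one another.

\medskip
\begin{algorithm}[H]
Given $w_0$, $L$, $c_1\in[0,1)$ and $N\ge1/\gamma$, set $c_2=(1+c_1)/2$\;
Let $J$ be the largest index with $H_J\le\gamma N$, and form the list $Z_JZ_JZ_J\cdots$\;
Take $N$ null steps, which fill the buffer $v_\rho$ with ones\;
\For{$k=N,N+1,\dots$}{
 \eIf{$\mathrm{mean}(v_\rho)\ge c_2$}{remove the first entry $h$ of the list and set $\alpha_k=h/L$\;}{set $\alpha_k=0$\;}
 Draw $S_k$, apply \eqref{eq:sgd}, and replace the oldest entry of $v_\rho$ by $\hat\rho_k$\;
}
\caption{Paced Ratio Tracking (PRT)}
\end{algorithm}
\medskip

Like SRT, this method never rejects a step. The tracked mean sets the pace at which the list is consumed, and the method uses neither $\mu$ nor $M_V$.

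\section{Convergence Results}

In this section $0<\epsilon\le1/2$, and $c,C>0$ are absolute constants. The proofs are in the appendix.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\kappa\ge16$, $M_V\in(0,1/4]$, $N\ge1$, $c_1<1$ and $\epsilon$, there is a finite-sum problem satisfying Assumption B, with $\mu$-strongly convex quadratic samples, and a starting point with the following property. With probability at least $0.99$ over the samples, every $(N,c_1)$-admissible choice of step lengths has
\begin{equation}\label{eq:lower}
k_\epsilon\ge c\left(\sqrt\kappa+\kappa\sqrt{\frac{M_V}{\gamma N}}+\frac{\kappa M_V}{\gamma}\right)\log\frac1\epsilon .
\end{equation}
The step lengths may depend on the whole problem and on all samples, including future ones.
\end{theorem}

\begin{theorem}[General objectives]\label{thm:convex}
Let Assumption A hold, $c_1\in[0,1)$ and $N\ge1/\gamma$. Every run of PRT is $(N,c_1)$-admissible, and with probability at least $0.9$,
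\begin{equation}\label{eq:upper}
k_\epsilon\le \frac{C\kappa}{\gamma}\Big(M_V+e^{-c\sqrt{\log(\gamma N)}}\Big)\log\frac1\epsilon+CN\log\frac\kappa\epsilon .
\end{equation}
In particular, if $\gamma N\ge\exp\big(C\log^2(1/M_V)\big)$ and $\kappa/\log\kappa\ge\gamma N/M_V$, the bound is $O\big(\kappa M_V\gamma^{-1}\log(1/\epsilon)\big)$, which matches \eqref{eq:lower}.
\end{theorem}

\begin{theorem}[Quadratic objectives, any memory]\label{thm:quad}
Let Assumption B hold and fix $c_1\in[0,1)$. For every $N\ge1$ there is a rule, using only $L,\mu,M_V,N,c_1$ and the norms of sampled gradients, all of whose runs are $(N,c_1)$-admissible and satisfy
\[
k_\epsilon\le \kappa^{o(1)}\Big(\sqrt\kappa+\kappa\sqrt{M_V/N}+\kappa M_V\Big)\log\frac1\epsilon .
\]
The factor $\kappa^{o(1)}$ is $\exp\big(O((\log\kappa)^{2/3}\log\log\kappa)\big)$, with a constant that depends only on $c_1$.
\end{theorem}

Averaging $m$ independent batches divides $M_V$ by $m$. In the regime of Theorem~\ref{thm:convex}, the iteration bound of PRT therefore keeps falling like $1/m$, well past the batch size at which a constant step stops improving. A line search can gain at most order $\sqrt m$ in the worst case. Under Assumption B, Theorems~\ref{thm:lower} and~\ref{thm:quad} also identify the useful memory length. Up to $\kappa^{o(1)}$, the optimal count falls like $1/\sqrt N$ until $N$ reaches $1/M_V$ or the count reaches $\sqrt\kappa$.

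The results have limitations. They concern the condition that SRT monitors, and not SRT itself, which reacts to a low mean only afterwards. They measure the cost of obeying the test: the null steps of PRT serve only to satisfy it. Additive noise is excluded. The constants in both constructions are far too large for practical use, and we report no experiments.

\section{Conclusions}

Under small relative noise, averaging the progress ratio changes the order of the attainable iteration count. On ill-conditioned problems, the best worst-case gain over a constant step is of order $1/M_V$ with a long memory, and at most of order $1/\sqrt{M_V}$ with a line search. Two questions remain for objectives that are not quadratic. The first is the exact complexity for short memory. The second is whether the quasi-polynomial requirement on $N$ in Theorem~\ref{thm:convex} can be made polynomial in $1/M_V$.

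\begin{thebibliography}{99}\small
\bibitem{sunxie} S. Sun and Y. Xie. Stochastic ratios tracking algorithm for large scale machine learning problems. arXiv:2305.09978, 2023.
\bibitem{paquette} C. Paquette and K. Scheinberg. A stochastic line search method with convergence rate analysis. arXiv:1807.07994, 2018.
\bibitem{painless} S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel and S. Lacoste-Julien. Painless stochastic gradient: interpolation, line-search, and convergence rates. NeurIPS, 2019.
\bibitem{jin} B. Jin, K. Scheinberg and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. arXiv:2106.06454, 2021.
\bibitem{gll} L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 1986.
\bibitem{galli} L. Galli, H. Rauhut and M. Schmidt. Don't be so monotone: relaxing stochastic line search in over-parameterized models. NeurIPS, 2023.
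\bibitem{bcn} L. Bottou, F. E. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 2018.
\bibitem{mbb} S. Ma, R. Bassily and M. Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. ICML, 2018.
\bibitem{young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. Phys.}, 1953.
\bibitem{lf} V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. \emph{USSR Comput. Math. Math. Phys.}, 1971.
\bibitem{agz} N. Agarwal, S. Goel and C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
\bibitem{grimmer} B. Grimmer. Provably faster gradient descent via long steps. \emph{SIAM J. Optim.}, 2024.
\bibitem{silver} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging, parts I and II. \emph{J. ACM} and \emph{Math. Program.}, 2025.
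\bibitem{yeliu} Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
\bibitem{jeonghong} Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{adaptive} \emph{Adaptive gradient descent breaks the silver rate}. arXiv:2612.38130.
\bibitem{samplecost} \emph{The sample cost of long gradient steps}. arXiv:2612.50733.
\bibitem{vbs} S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
\bibitem{tsai} C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
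\bibitem{guler} O. G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 1991.
\end{thebibliography}

\appendix
\section*{Appendix}

We rescale so that $L=1$ and $\mu=1/\kappa$. We write $\nu=M_V$, $\sigma=\sqrt\nu\le1/2$, $g_k=\nabla F(w_k)$ and $\hat g_k=\nabla F_{S_k}(w_k)=g_k+e_k$.

\section{Proof of Theorem \ref{thm:lower}}

We build a problem on which admissibility bounds both the largest step and the mean step. That a bound on the largest step limits progress on quadratics also appears, for predetermined schedules, in \cite[Lemma 2.3]{tsai}.

\paragraph{The problem.} Let $a=2/\kappa\le1/8$ and $I=[a,1/2]$. Let $\pi$ be a probability measure on $I$ with infinite support, to be chosen below. Let $\bar k$ be an integer larger than the right side of \eqref{eq:lower} with $c=1$. Gauss quadrature for $\pi$ gives $m=\bar k+1$ distinct nodes $\lambda_i\in I$ and weights $p_i>0$ that integrate polynomials of degree $2\bar k$ exactly. Put $D=\mathrm{diag}(\lambda_i)$.

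Write $w=(x,y)$ with $x\in\R^m$ and $y\in(\R^m)^n$, where $n=100\bar k^2$. A sample $S$ is a uniform index in $\{1,\dots,n\}$ together with an independent uniform sign. The matrix $V_S$ embeds $\R^m$, with that sign, as the block of $y$ with that index. Define
\[
F(w)=\tfrac12x^TDx+\tfrac14\|y\|^2,\qquad F_S(w)=F(w)+\sigma\,y^TV_SDx .
\]
Then $\E F_S=F$. Since $D\preceq\frac12 \mathrm{Id}$, we have $|y^TV_SDx|\le F(w)$. Hence $F/2\le F_S\le3F/2$, and every $F_S$ is $\mu$-strongly convex and $1$-smooth. The noise $\sigma(DV_S^Ty,\,V_SDx)$ has squared norm at most $\nu(\|y\|^2/4+\|Dx\|^2)=\nu\|\nabla F\|^2$. So Assumption B holds. Start at $y_0=0$ and $x_{0,i}=\sqrt{p_i/\lambda_i}$.

\paragraph{What admissibility implies.} With probability at least $0.99$, the first $\bar k$ sampled indices are distinct. On this event, for any step lengths and $k<\bar k$, we have $V_{S_k}^Ty_k=0$. Thus
\[
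\hat g_k=\big(Dx_k,\ y_k/2+\sigma V_{S_k}Dx_k\big),\qquad x_{k+1}=x_k-\alpha_kDx_k .
\]
Each step annihilates at most one coordinate of $x$, so $\hat g_k\ne0$. The $y$-part carries at least a fraction $\nu/(1+\nu)\ge4\nu/5$ of $\|\hat g_k\|^2$. As $\nabla^2F_S\succeq\frac12\nabla^2F$,
\[
\delta_k=\frac{\alpha_k}2\,\frac{\hat g_k^T\nabla^2F_{S_k}\hat g_k}{\|\hat g_k\|^2}\ge\frac{\nu\alpha_k}{10}.
\]
Admissibility gives $\delta_i\le\gamma N$. Splitting $\{0,\dots,k-1\}$ into an initial segment and full windows, it also gives $\sum_{i<k}\delta_i\le\gamma k$. Therefore, for $i<k\le\bar k$,
\begin{equation}\label{eq:caps}
\alpha_i\le\bar\alpha:=\frac{10\gamma N}{\nu},\qquad \sum_{i<k}\alpha_i\le\frac{10\gamma k}{\nu}.
\end{equation}
Put $u(\alpha)=\int\log|1-\alpha\lambda|\,d\pi(\lambda)$. Quadrature and Jensen's inequality give, for $k\le\bar k$,
\begin{equation}\label{eq:jensen}
\frac{F(w_k)}{F(w_0)}\ge\int\prod_{i<k}(1-\alpha_i\lambda)^2\,d\pi\ge\exp\Big(2\sum_{i<k}u(\alpha_i)\Big).
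\end{equation}
We may assume $k_\epsilon\le\bar k$. We choose $\pi$ according to which term of \eqref{eq:lower} is largest.

\paragraph{The third term.} Let $\pi$ be uniform on $[a,2a]$. If $a\alpha\le1/4$, then $u(\alpha)\ge-4a\alpha$. Otherwise
\[
u(\alpha)=\log(a\alpha)+\int_1^2\log\Big|t-\frac1{a\alpha}\Big|\,dt\ge-\log4-1-\log2\ge-13a\alpha .
\]
Now \eqref{eq:caps} and \eqref{eq:jensen} give $k_\epsilon\ge c\,\kappa\nu\gamma^{-1}\log(1/\epsilon)$.

\paragraph{The first two terms.} For $s\ge0$, let $\pi_s$ be the harmonic measure of $I$ seen from the point $-s$. It is a probability measure with a density. The Green function of the complement of $I$, with pole at infinity, takes the value $\arccosh(1+2(a+s)/|I|)\le4\sqrt{a+s}$ at $-s$. The difference between $\log|1-\alpha z|$ and this Green function is subharmonic and bounded above off $I$. It is therefore at most the harmonic average of its boundary values \cite[Chapter 4]{ransford}, which gives
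\[
\int\log|1-\alpha\lambda|\,d\pi_s\ge\log(1+\alpha s)-4\sqrt{a+s}.
\]
If $\bar\alpha\ge1/(8a)$, take $\pi=\pi_0$, so that $u\ge-4\sqrt a$. Otherwise let $\pi$ put mass $4a\bar\alpha$ on $\pi_{1/\bar\alpha}$ and the rest on the point $a$. Then, for $\alpha\le\bar\alpha$,
\[
u(\alpha)\ge-2a\alpha+4a\bar\alpha\Big(\frac{\alpha}{2\bar\alpha}-\frac5{\sqrt{\bar\alpha}}\Big)=-20a\sqrt{\bar\alpha}.
\]
In both cases \eqref{eq:jensen} gives $k_\epsilon\ge c\max(\sqrt\kappa,\kappa/\sqrt{\bar\alpha})\log(1/\epsilon)$. \qed

\medskip
The proof also applies to a true mini-batch. Average $r$ independent samples of the problem with $\sigma=1/2$. Assumption A then holds with $\nu=1/(4r)$. For large $n$ all indices are distinct with high probability, and the average of the matrices $V_S$ is then $r^{-1/2}$ times an isometry into unused blocks.

\section{Proof of Theorem \ref{thm:convex}}

Write $G(w)=\|\nabla F(w)\|^2$. Let $\prox_\alpha(z)$ be the point $z^+$ with $z^+=z-\alpha\nabla F(z^+)$. For $g=\nabla F(w)$ and $p=\nabla F(\prox_\alpha w)$, define
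\begin{equation}\label{eq:Y}
Y_\alpha(w)=G(w)-G(\prox_\alpha w)=\|g-p\|^2+2\langle g-p,p\rangle .
\end{equation}
Both terms on the right are nonnegative, by monotonicity of $\nabla F$.

We compare SGD with proximal trajectories that use the same steps. The deficit of a long step will be controlled by $Y_\alpha/G$, and this quantity will be paid for by a later decrease of $\log G$.

\subsection{Comparison with proximal steps}

The first lemma is a classical regularization estimate (compare \cite{brezis,guler}). We include its proof.

\begin{lemma}\label{lem:prox}
Let $z_{i+1}=\prox_{\alpha_i}(z_i)$ and $t=\sum_{i<n}\alpha_i>0$. Then $G(z_n)\le G(u)+\|z_0-u\|^2/t^2$ for every $u$.
\end{lemma}
\begin{proof}
By \eqref{eq:Y}, $G(z_i)$ is nonincreasing. Convexity then gives $F(z_i)-F(z_{i+1})\ge\alpha_iG(z_n)$ and
\[
\|z_i-u\|^2-\|z_{i+1}-u\|^2\ge2\alpha_i\big(F(z_{i+1})-F(u)\big)+\alpha_i^2G(z_n).
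\]
Summing, $\|z_0-u\|^2\ge\|z_n-u\|^2+2t(F(z_n)-F(u))+t^2G(z_n)$. Since $F(z_n)-F(u)\ge\langle\nabla F(u),z_n-u\rangle$, the first two terms on the right total at least $-t^2G(u)$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $w^+=w-\alpha\nabla F_S(w)$ and $z^+=\prox_\alpha(z)$. Then
\begin{equation}\label{eq:couple}
\E\|w^+-z^+\|^2\le\|w-z\|^2+\alpha^2\big((1+\nu)G(w)-G(z^+)\big).
\end{equation}
If $\alpha\ge1$ and $G(w)>0$, the deficit of the step satisfies
\begin{equation}\label{eq:deficit}
\E\delta\le6\alpha\big(\nu+Y_\alpha(w)/G(w)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $g=\nabla F(w)$ and $p=\nabla F(z^+)$. The left side of \eqref{eq:couple} is at most $\|w-z-\alpha(g-p)\|^2+\alpha^2\nu G(w)$. Expand the square. Since $w-z=w-z^+-\alpha p$ and $\langle g-p,w-z^+\rangle\ge0$, the cross term is at most $2\alpha^2\langle g-p,p\rangle$. This gives \eqref{eq:couple}.

Now take $z=w$, and put $D_S(v)=F_S(w+v)-F_S(w)-\langle\hat g,v\rangle$ with $\hat g=\nabla F_S(w)$. This function is nonnegative and $1$-smooth, so $\|\nabla D_S\|^2\le2D_S$ and $D_S(v+v')\le2D_S(v)+\|v'\|^2$. Convexity of $F$ gives $\E D_S(-\alpha p)\le\alpha\langle g-p,p\rangle$. Hence
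\[
\E D_S(-\alpha\hat g)\le2\alpha\langle g-p,p\rangle+\alpha^2\big(\|g-p\|^2+\nu G(w)\big)\le\alpha^2\big(Y_\alpha(w)+\nu G(w)\big).
\]
We have $\delta=D_S(-\alpha\hat g)/(\alpha\|\hat g\|^2)$. The event $\|\hat g\|\ge\|g\|/2$ thus contributes at most $4\alpha(\nu+Y_\alpha/G)$ to $\E\delta$. Its complement has probability at most $4\nu$, and $\delta\le\alpha/2$ always.
\end{proof}

For SGD run through a block from $w$, let $Q=\E\sum_i\alpha_i^2G(w_i)$. By \eqref{eq:couple}, the expected squared distance to a proximal trajectory grows by at most $2Q$ over the block. For a block of length $H$, put
\[
\Gamma(w)=\min_u\big\{G(u)+\|w-u\|^2/H^2\big\}.
\]
Call the block \emph{$\beta$-stable} if $Q\le\beta H^2\Gamma(w)$ for every $w$. Estimates stated for fixed $w,u$ will also be applied conditionally on the past.

\begin{lemma}\label{lem:repeat}
Let $y_n$ be the iterate after $n$ copies of a $\beta$-stable block, where $\beta\le1/700$. For any $u$, with $d=\|y_0-u\|$,
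\[
\E\Gamma(y_n)\le(1+200\beta)G(u)+\frac{18d^2}{(n+1)^2H^2}.
\]
Consequently, the $n$ copies together have $Q\le\beta(2nH^2G(u)+30d^2)$.
\end{lemma}
\begin{proof}
Put $x_i=\E\Gamma(y_i)$. The case $n=0$ is immediate. For $n\ge1$, split the $n$ copies into consecutive groups, each taking half of the remaining copies, rounded up. Let their sizes be $\ell_1,\dots,\ell_r$, and put $\ell_{r+1}=1$. Then $\ell_1\ge(n+1)/3$. If the copy starting at $y_i$ lies in group $l$, then $n-i\le5\ell_{l+1}$.

Start a proximal trajectory at the SGD iterate that begins group $l$, and let $z_l$ be its position at the end of that group. Let $d_l$ be the distance from $z_l$ to the SGD iterate at that time. Then $\E d_l^2\le2\beta H^2\sum_ix_i$, summed over group $l$. Lemma~\ref{lem:prox} and the definition of $\Gamma$ give
\[
G(z_1)\le G(u)+\frac{d^2}{\ell_1^2H^2},\qquad G(z_{l+1})\le G(z_l)+\frac{d_l^2}{\ell_{l+1}^2H^2},\qquad\Gamma(y_n)\le G(z_r)+\frac{d_r^2}{H^2}.
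\]
Adding these inequalities,
\[
x_n\le G(u)+\frac{9d^2}{(n+1)^2H^2}+50\beta\sum_{i<n}\frac{x_i}{(n-i)^2}.
\]
The claim follows by induction, using $\sum_{i<n}(n-i)^{-2}\le2$ and $\sum_{i<n}(i+1)^{-2}(n-i)^{-2}\le7(n+1)^{-2}$. Summing it gives the bound on $Q$.
\end{proof}

\subsection{Stability of the schedule}

Write $\eta=\eta_j$ and $d=\|w-u\|$. The block $U_j$ has length $\eta$. Each of its steps multiplies $(\E G)^{1/2}$ by at most $1+2\eta^2$, so $\E G(w_i)\le2G(w)\le4(G(u)+d^2)$ throughout. Thus $U_j$ is $4\eta$-stable. For this block, smoothness and Cauchy--Schwarz also give $G\le(1+\eta^2)\Gamma$. The padding $P_j$ has length between $\eta^3t_j$ and $2\eta^3t_j$. By Lemma~\ref{lem:repeat}, running $P_j$ from $w$ gives, for every $u$,
\begin{equation}\label{eq:pad}
\E G(w_{\rm end})\le(1+C\eta)G(u)+C\eta^{-6}d^2/t_j^2,\qquad Q\le C\eta\big(t_j^2G(u)+d^2\big).
\end{equation}
Here and in the next lemma, $C$ does not depend on $j$ or $\eta_0$.

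\begin{lemma}\label{lem:blocks}
If $\eta_0$ is small enough, every $Z_j$ is $(1/700)$-stable. For $j\ge1$, running $R_j$ from $w$ gives, for every $u$,
\begin{equation}\label{eq:fine}
\E G(w_{\rm end})\le(1+C\eta_j)\big(G(u)+\|w-u\|^2/t_j^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The block $Z_0$ was treated above. Suppose $Z_{j-1}$ is $(1/700)$-stable. Write $t=t_j$ and $\Psi=G(u)+d^2/t^2$. Let $w'$ and $w''$ be the iterates before and after the middle part $Z_{j-1}^{m_j}$.

By \eqref{eq:pad}, the first padding has $Q_1\le C\eta t^2\Psi$ and $\E G(w')\le C\eta^{-6}\Psi$. The proximal trajectory from $u$ through this padding ends at a point $u'$ with $G(u')\le G(u)$ and $\E\|w'-u'\|^2\le d^2+2Q_1$.

Apply Lemma~\ref{lem:repeat} to the middle part, with reference point $w'$. It gives $Q_2\le\eta^{13}t^2\,\E G(w')\le C\eta^7t^2\Psi$. The proximal trajectory from $w'$ through this part ends at a point $z$ with $\E\|w''-z\|^2\le2Q_2$. By Lemma~\ref{lem:prox} with reference point $u'$, we have $\E G(z)\le(1+C\eta)\Psi$.

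Now apply \eqref{eq:pad} to the second padding, with reference point $z$. This gives \eqref{eq:fine} and $Q_3\le C\eta t^2\Psi$. Adding the long step $t/50$, the block $Z_j$ has $Q\le(C\eta+1/2500)\,t^2\Psi$. Since $t\le H_j$, it is $(1/700)$-stable for small $\eta_0$.
\end{proof}

Fix such an $\eta_0$. From now on, constants may depend on it. From \eqref{eq:blocks} we have $b_j\ge1$, $1.02\,t_j\le H_j\le2t_j$ and $\log H_j\le Cj^2$. If $Z_j$ has $n_j$ steps, then $n_j/H_j\le n_{j-1}/(1.02H_{j-1})+5\eta_j$. Together with the maximality of $J$, this gives
\begin{equation}\label{eq:speed}
n_J/H_J\le C\,1.02^{-J},\qquad 1.02^{-J}\le Ce^{-c\sqrt{\log(\gamma N)}}.
\end{equation}
Moreover, the long steps of level $j$ make up at most a fraction $1.02^{\,j-J}$ of the length of $Z_J$.

\subsection{Counting iterations}

\paragraph{Admissibility and null steps.} A scheduled step is taken only when the previous $N$ deficits total at most $\gamma N/2$. Its own deficit is at most $H_J/2\le\gamma N/2$. A null step cannot increase the total in the buffer. So every run is admissible.

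After initialization, each null step is preceded by $N$ deficits totalling more than $\gamma N/2$, and each deficit is counted in at most $N$ such totals. Hence the number of null steps up to any time is at most
\begin{equation}\label{eq:null}
N+\frac2\gamma\sum_k\delta_k ,
\end{equation}
with the sum taken up to that time. The decision to step does not use the current sample. We may therefore analyze SGD on the list $Z_JZ_J\cdots$ with independent samples, and add \eqref{eq:null} at the end.

\paragraph{Convergence.} Let $H=H_J$, let $w^*$ be the minimizer, and put $\Delta=F(w_0)-F^*$. Strong convexity gives $\Gamma(w)\ge\|w-w^*\|^2/(\kappa+H)^2$. Call $\lceil6(\kappa+H)/H\rceil$ copies of $Z_J$ a round. By Lemma~\ref{lem:repeat} with $u=w^*$, each round halves $\E\|w-w^*\|^2$, and after $r\ge1$ rounds
\[
\E\Gamma\le2^{-r}\|w_0-w^*\|^2/\kappa^2\le2^{1-r}\Delta/\kappa .
\]
After one further block $R_J$, \eqref{eq:fine} bounds $\E G$ by eight times this. If $J=0$, use $G\le2\Gamma$ instead. Since $F-F^*\le\kappa G/2$, Markov's inequality shows that accuracy $\epsilon$ is reached with probability at least $0.95$ within a fixed number of copies of $Z_J$, of total length
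\[
W\le C(\kappa+H)\log(1/\epsilon).
\]

\paragraph{Deficits.} Put $\zeta=2\mu\epsilon\Delta$ and $\Phi(w)=\log(1+G(w)/\zeta)\ge0$. Then $\Phi(w_0)\le\log(1+\kappa/\epsilon)$, and $G\ge\zeta$ until the accuracy is reached.

Fix a level $1\le j\le J$, and let $n$ be the number of its long steps in the horizon $W$. For one of them, taken from $w$, write $G=G(w)$ and $Y=Y_{b_j}(w)$. By \eqref{eq:couple}, the next iterate is within mean squared distance $b_j^2(Y+\nu G)$ of $u=\prox_{b_j}(w)$, and $G(u)=G-Y$. Suppose $R_j$ follows at once, and let $\tilde w$ be the iterate before the next long step of level $j$. Then \eqref{eq:fine} gives
\[
\E[G(\tilde w)\mid w]\le(1+C\eta_j)\Big(G-Y+\frac{Y+\nu G}{2500}\Big)\le G-\frac Y2+C(\nu+\eta_j)G .
\]
By concavity of the logarithm,
\begin{equation}\label{eq:logdrop}
\E[\Phi(\tilde w)\mid w]\le\Phi(w)-\frac{Y}{2(G+\zeta)}+C(\nu+\eta_j).
\end{equation}

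Otherwise the stretch from $w$ to $\tilde w$ has the form
\[
b_j\,P_{j+1}b_{j+1}\cdots P_ib_i\;P_iP_{i-1}\cdots P_{j+1}\,R_j\qquad\text{for some }i>j .
\]
Each long step in it is followed by a padding $P_l$ of the same or a higher level. Apply \eqref{eq:pad} with $u$ the point before that step, or the point before the padding if no long step precedes it. Each such padding, together with its long step, multiplies $\E G$ by at most $C\eta_l^{-6}$. The block $R_j$ multiplies it by at most $C$. So $\E\Phi$ rises over the stretch by at most $C\log(1/\eta_l)$ for each padding $P_l$ with $l>j$. The same bound, plus a constant, holds for the initial stretch $P_J\cdots P_{j+1}R_j$.

The horizon contains at most $2n/m_l$ paddings $P_l$. The number of exceptional stretches and the total rise over them are therefore at most
\[
C+Cn\sum_{l>j}\eta_l^{13}\log(1/\eta_l)\le C+Cn\eta_j .
\]
Use $Y/(G+\zeta)\le1$ on these stretches and for the last long step, and sum \eqref{eq:logdrop} over the others. This gives
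\[
\sum_{\text{level }j}\E\frac{Y}{G+\zeta}\le C\log\frac\kappa\epsilon+C(\nu+\eta_j)\,n .
\]

Before the accuracy is reached, $Y/G\le2Y/(G+\zeta)$. Apply \eqref{eq:deficit}, use $nb_j\le1.02^{\,j-J}W$ and $\sum_jb_j\le H$, and sum over $j$. Every step that is not long has deficit at most $1/2$, and by \eqref{eq:speed} there are at most $C\,1.02^{-J}W$ steps in all. So the deficits incurred within the horizon before the accuracy is reached have expected total at most
\[
CH\log(\kappa/\epsilon)+C(\nu+1.02^{-J})W .
\]
With probability at least $0.95$, their total is at most twenty times this. Adding the scheduled steps to \eqref{eq:null}, and using $H\le\gamma N$ and \eqref{eq:speed}, proves \eqref{eq:upper}. \qed

\section{Proof of Theorem \ref{thm:quad}}

Let $A=\nabla^2F$, so that
\[
g_{k+1}=(\mathrm{Id}-\alpha_kA)g_k-\alpha_kAe_k,\qquad\|e_k\|\le\sigma\|g_k\| .
\]
We may assume $\nu\ge1/\kappa$, since raising $\nu$ to this value changes the claimed bound by a constant factor. Set
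\[
p=\lceil(\log\kappa)^{1/3}\rceil,\quad n=2^p,\quad K=n^2,\quad T_j=K^j,\quad\ell=\lceil20\gamma^{-1}\log\kappa\rceil,\quad\Theta_j=(10\ell^2)^{j+1},
\]
\[
\Lambda=4K^{2p+1}(10\ell^2)^{1+\log_K\kappa}=\exp\big(O((\log\kappa)^{2/3}\log\log\kappa)\big).
\]
Let $q$ be a large absolute constant. In Lemma~\ref{lem:quad} and its proof, exponents written $O(1)$ are absolute and do not depend on $j$ or $q$.

If $\nu>\Lambda^{-4q}$, use the constant step $\gamma/4$. It is admissible, and it decreases $F$ by at least $c\gamma\|g_k\|^2$ per iteration, which suffices. Assume from now on that $\sigma\le\Lambda^{-2q}$, and let $J\ge0$ be the largest integer with
\begin{equation}\label{eq:J}
T_J\le\min\{\kappa,\ \Lambda^{-2q}N/\nu,\ \Lambda^{-4q}/\nu^2\}.
\end{equation}

\subsection{Nested Chebyshev blocks}

The \emph{polynomial} of a list of steps is $\prod_i(1-\alpha_i\lambda)$. The \emph{cycle} of level $j\ge1$ consists of the reciprocals of the $n$ Chebyshev nodes of $I_j=[1/T_j,1/T_{j-1}]$. Its polynomial is $\mathcal T_n(x)/\mathcal T_n(x_0)$. Here $\mathcal T_n$ is the Chebyshev polynomial, $x=x(\lambda)$ maps $I_j$ affinely onto $[-1,1]$, and $x_0=x(0)=(K+1)/(K-1)$. Since $n\arccosh x_0\ge2$, this polynomial has modulus at most $1/3$ on $I_j$. Its derivative at zero shows that the cycle has length $T_j\tanh(n\arccosh x_0)\in[T_j/2,T_j]$.

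We order the cycle by the recursive splitting of \cite{lf,agz}. For $|s|\le1$,
\[
\mathcal T_{2m}-s=2(\mathcal T_m+s')(\mathcal T_m-s'),\qquad s'=\sqrt{(1+s)/2},
\]
and we list the roots of the first factor first. Normalize each factor to equal $1$ at $x_0$. On $[-1,1]$, a first factor then has modulus at most $1$, and any factor has modulus at most $2/(x_0-1)\le K$. A proper initial segment of the cycle is a product of first factors. Any segment is a product of at most $2p$ factors. Hence, also when the cycle is repeated,
\begin{equation}\label{eq:order}
\text{on }[0,1/T_{j-1}],\text{ initial segments have modulus}\le1\text{ and all segments have modulus}\le K^{2p}.
\end{equation}

Call a step of length $\gamma$ \emph{short}, and a step of a cycle \emph{long}. Let $B_0$ consist of $\ell$ short steps. Let $B_j$ consist of $B_{j-1}$ followed by $\ell n$ groups. Each group consists of the next step of the level-$j$ cycle, then $\ell\sqrt{T_j}$ short steps, then a copy of $B_{j-1}$. The cycle is thus traversed $\ell$ times.

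By induction, $B_j$ has between $\sqrt{T_j}$ and $K\Theta_j\sqrt{T_j}$ steps, and its length lies in $[T_j,\Theta_jT_j]$. For $j\le J$, its polynomial satisfies
\begin{equation}\label{eq:filter}
0\le B_j(\lambda)\le e^{-\lambda T_j}\ \text{ on }[0,1/T_j],\qquad|B_j(\lambda)|\le\kappa^{-20}\ \text{ on }[1/T_j,1].
\end{equation}
The first bound holds because no step exceeds $T_j$. On $I_j$, the cycles contribute at most $3^{-\ell}$ and all other factors lie in $[0,1]$. Above $I_j$, the leading copy of $B_{j-1}$ contributes at most $\kappa^{-20}$, and each group at most $T_j\kappa^{-20}\le1$.

\subsection{The effect of noise}

Let $\Pi_j$ be the spectral projector of $A$ on $[0,1/T_j]$. Put $\nu'=\Lambda^q\nu$ and
\[
\omega_j(\lambda)=\min(T_j,K/\lambda),\qquad|v|_j=\|\omega_j(A)v\|/T_j\le\|v\|,\qquad\mathcal Q_j(v)=v^T\omega_j(A)(A+\nu'\mathrm{Id})v .
\]

\begin{lemma}\label{lem:quad}
Let $j\le J$. Run $B_j$ from a point with gradient $g$, and let $g'$ be the final gradient. Then
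\begin{enumerate}
\item[(i)] $\sum_k\alpha_k\|g_k\|\le\Theta_jT_j|g|_j$;
\item[(ii)] $\|g'-\Pi_jg'\|\le\sigma\Lambda\Theta_j|g|_j$;
\item[(iii)] $\sum_{k\text{ long}}\alpha_k\big(g_k^TAg_k+\nu\|g_k\|^2\big)\le\Theta_j\mathcal Q_j(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, (i) follows from $\|g_{k+1}\|\le(1+\sigma)\|g_k\|$, and the left sides of (ii) and (iii) vanish.

Let $j\ge1$ and normalize $|g|_j=1$. Since $\omega_{j-1}\le\omega_j$, we have $|g|_{j-1}\le K$. Let $\bar g_k$ be the noise-free evolution of $\Pi_{j-1}g$. By \eqref{eq:order}, none of its spectral components ever exceeds its initial size. In particular, $\|\bar g_k\|\le\|\Pi_{j-1}g\|\le1$. In group $i$, let $a_i$ be the gradient before the long step and $v_i$ the gradient before the copy of $B_{j-1}$. Let $\bar a_i,\bar v_i$ be the corresponding values of $\bar g_k$, and put $v_0=g$.

\emph{Part (i).} We show by induction on $i$ that $|v_i|_{j-1}\le2$ for $i\ge1$, and that the sum in (i) stays at most $\Theta_jT_j$. Suppose this holds before group $i$. Summing the noise terms and using \eqref{eq:order} gives
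\begin{equation}\label{eq:slow}
\|A^{-1}\Pi_{j-1}(a_i-\bar a_i)\|\le\sigma K^{2p}\Theta_jT_j,\qquad\|\Pi_{j-1}(a_i-\bar a_i)\|\le\sigma K^{2p+1}\Theta_j .
\end{equation}
By (ii) at level $j-1$, the rest of $a_i$ has norm at most $\sigma\Lambda\Theta_{j-1}K$. Therefore
\[
\|a_i-\bar a_i\|\le\sigma\Lambda^{O(1)},\qquad\|A^{-1}(a_i-\bar a_i)\|\le\sigma\Lambda^{O(1)}T_j,\qquad\|a_i\|\le2 .
\]
The vector $A^{-1}(g_k-\bar g_k)$ changes by $-\alpha_k(g_k-\bar g_k+e_k)$ at each step. Just after the long step, its norm is thus at most some $r=\sigma\Lambda^{O(1)}T_j$.

Index the following short steps by $t$. Since $\gamma\lambda(1-\gamma\lambda)^t\le1/(t+1)$,
\[
\|g_t-\bar g_t\|\le\frac{r}{\gamma(t+1)}+\sigma\sum_{s<t}\frac{1+\|g_s-\bar g_s\|}{t-s}.
\]
For $t\le\ell\sqrt{T_j}$ we have $\sum_{s<t}\frac1{t-s}\le\frac\ell4$ and $\sum_{s<t}\frac1{(s+1)(t-s)}\le\frac{\ell}{2(t+1)}$. As $\sigma\ell\le1$, induction on $t$ gives
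\[
\|g_t-\bar g_t\|\le\frac{2r}{\gamma(t+1)}+\sigma\ell .
\]
These short steps therefore contribute at most $2\ell\sqrt{T_j}+\ell r$ to the sum in (i). At their end, $\xi_i=v_i-\bar v_i$ satisfies
\begin{equation}\label{eq:xi}
\|\xi_i\|\le\sigma\Lambda^{O(1)}\sqrt{T_j},\qquad\|A^{-1}\xi_i\|\le\sigma\Lambda^{O(1)}T_j .
\end{equation}
Hence $|v_i|_{j-1}\le1+K\|A^{-1}\xi_i\|/T_{j-1}\le2$.

Up to the end of group $i$, the leading copy of $B_{j-1}$ contributes at most $\Theta_{j-1}T_j$ to the sum in (i). The long steps of level $j$ contribute at most $2\ell T_j$, the short steps after them at most $3\ell^2T_j$, and the other copies of $B_{j-1}$ at most $2\ell n\Theta_{j-1}T_{j-1}$. The total is at most $\Theta_jT_j$. This closes the induction on $i$ and proves (i).

\emph{Part (ii).} The estimate \eqref{eq:slow} also holds at the end of $B_j$. Combine it with \eqref{eq:filter} and with (ii) for the last copy of $B_{j-1}$:
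\[
\|g'-\Pi_jg'\|\le\kappa^{-20}+\sigma K^{2p+1}\Theta_j+2\sigma\Lambda\Theta_{j-1}\le\sigma\Lambda\Theta_j .
\]

\emph{Part (iii).} We have $\omega_j=T_j$ on the range of $\Pi_{j-1}$. So the long steps of level $j$ contribute at most $2\ell\mathcal Q_j(g)+\Lambda^{O(1)}\nu T_j$. The leading copy of $B_{j-1}$ contributes at most $\Theta_{j-1}\mathcal Q_j(g)$. The copy in group $i$ contributes at most $2\Theta_{j-1}(\mathcal Q_{j-1}(\bar v_i)+\mathcal Q_{j-1}(\xi_i))$, where $\mathcal Q_{j-1}(\bar v_i)\le\mathcal Q_j(g)/K$. By \eqref{eq:J}, $\nu'\sqrt{T_j}\le1$, so \eqref{eq:xi} gives
\[
\mathcal Q_{j-1}(\xi_i)\le K\|\xi_i\|^2+K\nu'\|\xi_i\|\,\|A^{-1}\xi_i\|\le\Lambda^{O(1)}\nu T_j .
\]
Finally, $\mathcal Q_j(g)\ge\nu'T_j|g|_j^2=\Lambda^q\nu T_j$. For large $q$, all the terms $\Lambda^{O(1)}\nu T_j$ thus total at most $\mathcal Q_j(g)$. The whole sum is at most $(1+2\ell)(1+\Theta_{j-1})\mathcal Q_j(g)\le\Theta_j\mathcal Q_j(g)$.
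\end{proof}

On the range of $\Pi_j$, every factor $1-\alpha_k\lambda$ of $B_j$ lies in $[0,1]$. So (i), (ii) and \eqref{eq:filter} give
\begin{equation}\label{eq:out}
g'=B_j(A)g+\xi,\qquad\|\xi\|\le\sigma\Lambda^3\|g\|,\qquad\|A^{-1}\xi\|\le\sigma\Lambda^3T_j\|g\| .
\end{equation}

\subsection{The rule and its analysis}

Put $\theta=\Lambda^{-q}$ and $N_0=\lceil\Lambda^{2q}\nu T_J\rceil$. By \eqref{eq:J}, $N_0\le\min(N,\sqrt{T_J})$. The rule takes $N_0$ null steps and then repeats the following \emph{attempt}.

\begin{quote}
Record the norm of a sampled gradient, using a null step. Run $B_J$, which has $B_0,\dots,B_{J-1}$ as initial segments. After each of these segments, sample the gradient with a null step, and stop the attempt if its norm is below $1-\theta$ times the recorded one.
\end{quote}
An attempt that reaches the end of $B_J$ is \emph{complete}. We normalize the gradient $g$ at the start of an attempt to have norm one, and write $g_\lambda$ for its coordinates in an eigenbasis of $A$.

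\paragraph{Admissibility.} Suppose an attempt ends with $B_j$, where $j\ge1$. It passed the check after $B_{j-1}$, so \eqref{eq:out} gives $\|B_{j-1}(A)g\|\ge1-2\theta$. By \eqref{eq:filter},
\[
\sum_\lambda\min(1,\lambda T_{j-1})\,g_\lambda^2\le8\theta,\qquad\text{and hence}\qquad\mathcal Q_j(g)\le8K\theta+\nu'T_j .
\]
In particular, the eigenvalues $\lambda\le1/(8\Lambda T_j)$ carry at least $0.99$ of $\|g\|^2$. On them, every initial segment of $B_j$ has its polynomial in $[7/8,1]$. By (i), the noise changes this part of the gradient by at most $\sigma$. So $\|g_k\|$ and $\|\hat g_k\|$ stay above $1/2$ during the attempt.

For any step,
\[
\alpha_k\|\hat g_k\|^2\delta_k=\int_0^{\alpha_k}\big\langle\hat g_k-\nabla F_{S_k}(w_k-t\hat g_k),\,\hat g_k\big\rangle\,dt .
\]
By Assumption B, the first argument of the inner product differs from $tA\hat g_k$ by at most $2\sigma\|g_k\|+\sigma t\|A\hat g_k\|$. Using $\|A\hat g_k\|^2\le\hat g_k^TA\hat g_k$ and $\|g_k\|\le2\|\hat g_k\|$, we obtain
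\[
\delta_k\le4\sigma+\alpha_k\Big(\nu+\frac{\hat g_k^TA\hat g_k}{\|\hat g_k\|^2}\Big)\le\frac\gamma2+12\alpha_k\big(g_k^TAg_k+\nu\|g_k\|^2\big).
\]
Short steps always have $\delta_k\le\gamma/2$. By (iii), the excesses $\max(\delta_k-\gamma/2,0)$ of one attempt therefore total at most
\[
12\Theta_j(8K\theta+\nu'T_j)\le\frac\gamma{10}\max(1,\Lambda^{2q}\nu T_j)\le\frac\gamma{10}\min(N_0,\sqrt{T_j}).
\]
The attempt has at least $\sqrt{T_j}$ iterations. Any $t\ge N_0$ consecutive iterations contain some whole attempts and parts of at most two more. Their deficits total at most $\gamma t/2+\gamma t/10+\gamma N_0/5\le\gamma t$. Since $N\ge N_0$ and the first $N_0$ steps are null, the run is admissible.

\paragraph{Progress.} Recall that $F-F^*=\frac12g^TA^{-1}g$. For an attempt ending with $B_j$, $j\ge1$, \eqref{eq:filter} and \eqref{eq:out} show that $F$ decreases by at least
\[
\tfrac14T_j\|\Pi_jg\|^2-2\sigma\Lambda^3T_j\ge T_j/8 .
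\]
An attempt ending with $B_0$ has only short steps, each of which decreases $F$ by at least $\gamma\|g_k\|^2/4$. So no attempt increases $F$. Since $\|g\|^2\ge2(F-F^*)/\kappa$, a complete attempt multiplies $F-F^*$ by at most $1-\gamma T_J/(4\kappa)$. Hence at most $4\kappa(\gamma T_J)^{-1}\log(1/\epsilon)$ complete attempts end before iteration $k_\epsilon$.

A complete attempt multiplies the gradient norm by at most $1+\theta/2$, by \eqref{eq:out}. A stopped attempt multiplies it by at most $1-\theta/2$, by the stopping check. Before iteration $k_\epsilon$ we have $\|g_k\|^2\ge(\epsilon/\kappa)\|g_0\|^2$. So the stopped attempts that end before then outnumber the complete ones by at most $\theta^{-1}\log(\kappa/\epsilon)$.

Each attempt has at most $\Lambda^2\sqrt{T_J}$ iterations, and $T_J\le\kappa$. Therefore
\[
k_\epsilon\le\Lambda^{O(q)}\,\frac{\kappa}{\sqrt{T_J}}\,\log\frac1\epsilon .
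\]
Since $KT_J$ exceeds the right side of \eqref{eq:J}, this is the bound of Theorem~\ref{thm:quad}. \qed

\end{document}
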